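\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\begin{frontmatter}

\title{The Expected Information Gain for Seismic Source Inversion\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the expected information gain of a seismic array without assuming that the posterior distribution concentrates. The seismograms are modeled by short pulses, or arrivals, in white noise. For each set of arrivals, add the Laplace information of the set to half the energy of the remaining arrivals. We prove that the expected information gain is the prior mean of the smallest such sum, up to an error $O(\sqrt{\Lambda\log\Lambda})$. Here $\Lambda$ is the logarithm of the sum of the frequency and the total signal-to-noise ratio, and the gain itself can be of order $\Lambda$. The bound is uniform in the number, positions and noise levels of the receivers, needs no identifiability, and is sharp up to the factor $\sqrt{\log\Lambda}$. Like the Laplace approximation, the formula needs a single integration over the prior. It gives a necessary and sufficient condition for that approximation to be correct to leading order. For the elastic wave equation in a homogeneous solid, we find the critical number of receivers above which the Laplace error tends to zero and below which it diverges. We reduce the asymptotically optimal placement to a linear program and show that Laplace-optimal arrays can lose a fixed fraction of the available information.
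\end{abstract}

\begin{keyword}
Bayesian experimental design \sep Information gain \sep Laplace approximation \sep Seismic source inversion \sep Threshold effect
\end{keyword}
\end{frontmatter}

\section{Introduction}

A network of seismographs is installed to learn the position, origin time, moment tensor and time function of sources that have not yet occurred. Its designer must decide how many receivers to use and where to put them. Bayesian experimental design scores a proposed network by its expected information gain, which is the mutual information between the source parameters and the data. Long, Motamed and Tempone \cite{LMT}, building on \cite{LSTW}, made this score computable for full waveforms. They replaced the posterior by one narrow Gaussian, which turns the score into the prior mean of a log-determinant, and used the result to compare arrays.

For a regular, identifiable model, this Laplace approximation is correct when the amount of data grows and everything else is fixed \cite{CB}. A wave problem has a second large parameter, the number $\omega$ of wavelengths across the prior region. When $\omega$ is large, a pulse can be fitted to a noise fluctuation far from its true arrival time. The posterior then has many modes, which the Hessian at the true source does not detect. This regime matters for design, because an economical network has barely enough receivers to locate the sources of interest. Extensions of the Laplace method to under-determined models \cite{LSTW2} and to finitely many modes \cite{Long} still rely on concentration. The bounds in \cite{HO} and the recent certified bounds in \cite{DVZ} do not, but their upper and lower estimates need not agree to leading order for a strongly nonlinear model.

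We prove that, at every noise level, the expected information gain is approximated by
\begin{equation}\label{intro}
\hat I=\E\min_{A}\Bigl\{\frac12\log\det\Bigl(\Id+\sum_{a\in A}H_a(\theta)\Bigr)+\frac12\sum_{a\notin A}\cE_a(\theta)\Bigr\}.
\end{equation}
The index $a$ runs over the arrivals at all receivers, $H_a$ is the Fisher matrix of an arrival, and $\cE_a$ is its energy in units of the noise. One may think of the minimizing set as the arrivals whose times the array as a whole can determine. These contribute as the Laplace method predicts, and every other arrival contributes half its energy. Theorem \ref{main} bounds the error uniformly over arrays of any size and geometry. Theorem \ref{rank} gives the high-frequency limit for a fixed array in any medium that has a ray expansion. Theorems \ref{elastic}--\ref{design} concern exact elastic waves in a homogeneous solid, for which they give the range of validity of the Laplace method and the asymptotically optimal number and placement of receivers.

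The closest earlier results concern one pulse with one unknown delay. Woodward \cite{Woodward} found the two regimes of the information gain of a radar echo, and Merhav \cite{Merhav} analyzed the threshold between them as a phase transition of the random energy model. Related all-or-nothing transitions for nearly orthogonal signals are proved in \cite{NWZ}. In an array, two different sources can share some arrival times and not others, so there are many intermediate regimes. Optimization over subsets also occurs in the nonhierarchical random energy model \cite{BK}, and the minimum in \eqref{intro} is a polymatroid convolution in the sense of \cite{Edmonds}. Our lower bound uses a second sample from the posterior, a device from spin glass theory that was recently used in \cite{LZ}. Uniformity in the array comes from Dudley's packing argument \cite{Dudley}, leverage scores as in \cite{SS}, and volume estimates for polynomial maps in the spirit of \cite{Yomdin}.

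Section 2 sets up the problem. Section 3 states and proves the general results and explains how to evaluate \eqref{intro}. Section 4 treats the homogeneous solid, and Section 5 concludes. Three auxiliary lemmas are proved in the appendices.

\section{Experimental Design with High-Frequency Waveforms}

\subsection{Data and expected information gain}

The displacement caused by a point source solves
\begin{equation}\label{pde}
\varrho\,u_{tt}-\nabla\cdot\boldsymbol\sigma(u)=S(t)\,M\,\nabla\delta(x-x_s),
\end{equation}
where $\varrho$ is the density, $\boldsymbol\sigma$ the stress, $M$ the moment tensor and $S$ the time function. All quantities are nondimensional. The unknown source parameters form a vector $\theta$ with a bounded prior density $\pi$ on a box $\Theta\subset\R^p$.

Receiver $r$ records $u(t,x_r)$ in independent white noise of intensity $\sigma_r^2$. This is the limit of samples with spacing $\Delta t$ and variance $\sigma_r^2/\Delta t$. We extend the signals by zero outside the recording interval. After division by $\sigma_r$, the data are
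\[
Y=G(\theta)+W,
\]
where $G(\theta)$ lies in a Hilbert space and $W$ is standard white noise. We write $\cI$ for mutual information and $I[G]=\cI(\theta;Y)$ for the expected information gain. The Laplace approximation of \cite{LMT} is
\begin{equation}\label{laplace}
I_L=\E\Bigl[\frac12\log\det\frac{\nabla G^*\nabla G}{2\pi e}-\log\pi(\theta)\Bigr].
\end{equation}

We use three standard facts. First, if $P_\theta$ is the law of $Y$ given $\theta$, then
\begin{equation}\label{golden}
I[G]\le\E\,\KL(P_\theta\|Q)\quad\text{for every law }Q.
\end{equation}
Second, the Donsker--Varadhan inequality states that
\begin{equation}\label{DV}
\KL(P\|Q)\ge\E_P\,\phi-\log\E_Q\,e^\phi.
\end{equation}
Third, if $\iota$ is a function of $\theta$ with at most $m$ values, then
\begin{equation}\label{side}
\cI(\theta;Y\mid\iota)\le I[G]\le\cI(\theta;Y\mid\iota)+\log m.
\end{equation}
The conditional information here depends on $G$ only through the products $\langle G(\theta),G(\theta')\rangle$ with $\iota(\theta)=\iota(\theta')$.

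\subsection{The arrival model}

At high frequency, a seismogram consists of pulses such as the direct P and S waves and their reflections \cite{Cerveny}. Let $\cA$ be the finite set of all arrivals at all receivers. For $\omega\ge1$, arrival $a$ is the signal
\[
g_a(\theta)(t)=\sqrt\omega\,f_a\bigl(\theta,\omega(t-\tau_a(\theta))\bigr),
\]
with arrival time $\tau_a(\theta)$ and pulse $f_a(\theta)=f_a(\theta,\cdot)\in L^2(\R;\R^d)$. Disjoint time windows carry independent noise. We therefore study the model $g=(g_a)_{a\in\cA}$, in which each arrival is observed in its own white noise. Theorems \ref{rank} and \ref{elastic} return to complete seismograms.

Put $\cE_a=\|g_a\|^2$ and $H_a=\nabla g_a^*\nabla g_a$. For $A\subset\cA$, let $\cE_A$ and $H_A$ be the sums over $a\in A$, and define
\[
L_A=\frac12\log\det(\Id+H_A),\qquad
F=\min_{A\subset\cA}\Bigl\{L_A+\frac12\cE_{A^c}\Bigr\},\qquad
\hat I=\E F(\theta).
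\]
A fixed affine change of parameters changes $F$ by a bounded amount. In Theorem \ref{main} we normalize $\Theta=[-1,1]^p$.

\section{Estimation of the Expected Information Gain without Concentration}

Let $T_s$ denote translation by $s$. We assume that there are amplitude scales $b_a>0$ and a constant $K\ge1$ such that the following hold for every $a$.
\begin{itemize}
\item \emph{Assumption A1}. We have $\pi\le K$. The function $\tau_a$ and the $L^2$-valued function $f_a/b_a$ extend holomorphically to the complex $K^{-1}$-neighborhood of $\Theta$, and are bounded by $K$ there.
\item \emph{Assumption A2}. For all $\theta,\theta'\in\Theta$ and $s\in\R$, the quantities
\[
\|T_sf_a(\theta')-f_a(\theta)\|^2\quad\text{and}\quad
\|f_a(\theta')-f_a(\theta)\|^2+\cE_a(\theta)\min\{s^2,1\}
\]
are within a factor $K$ of each other, and $|\langle T_sf_a(\theta'),f_a(\theta)\rangle|\le Kb_a^2|s|^{-1/K}$.
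\item \emph{Assumption A3}. For every $\varepsilon>0$, $\PP(\cE_a(\theta)\le\varepsilon b_a^2)\le K\varepsilon^{1/K}$.
\end{itemize}
Assumption A2 says that a delay cannot be imitated by a change of shape, and that distant pulses are nearly orthogonal. Assumption A3 allows nodal planes of the radiation pattern. Each assumption concerns one arrival at a time. Nothing is assumed about identifiability, about the conditioning of $H_\cA$, or about the relative positions of the receivers.

\subsection{Main results}

\begin{thm}\label{main}
Assume A1--A3 and put $\Lambda=\log(100+\omega+\sum_ab_a^2)$. There is a constant $C$, depending only on $p$ and $K$, such that $\hat I\le C\Lambda$ and
\begin{equation}\label{mainbound}
\hat I-C\sqrt{\hat I\log\Lambda}\ \le\ I[g]\ \le\ \hat I+C\log\Lambda.
\end{equation}
There is a family of models with fixed $p$ and $K$ and with $\Lambda\to\infty$ for which $I[g]\le\hat I-c\sqrt\Lambda$, where $c>0$.
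\end{thm}

In particular, $I[g]/\hat I\to1$ along any sequence of arrays, frequencies and noise levels with fixed $p$ and $K$ and with $\hat I/\log\Lambda\to\infty$.

For a fixed array, the transitions occur at energies of order $\log\omega$. There we need only the leading term of the ray expansion, in mean square.

\begin{thm}\label{rank}
Fix a finite set of receivers and finite sets $\cA_r$ of arrivals at each of them. Suppose that on an open set of prior probability one the functions $\tau_a$ are real analytic and the arrivals at each receiver have distinct times. Suppose that, as $\omega\to\infty$, the complete seismograms satisfy
\begin{equation}\label{ray}
\E\int_\R\Bigl|\frac{G_r(\theta)(t)}{\sqrt{\log\omega}}-\sum_{a\in\cA_r}\sqrt\omega\,\varphi_a\bigl(\theta,\omega(t-\tau_a(\theta))\bigr)\Bigr|^2dt\to0,
\end{equation}
where $\tau_a$ and $\varphi_a$ do not depend on $\omega$, and $e_a(\theta)=\|\varphi_a(\theta)\|^2$ has finite mean. Let $\operatorname{rk}_A(\theta)$ be the dimension of the span of $\{\nabla\tau_a(\theta):a\in A\}$. Then
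\begin{equation}\label{rankformula}
\lim_{\omega\to\infty}\frac{I[G]}{\log\omega}
=\E\min_{A\subset\cA}\Bigl\{\operatorname{rk}_A(\theta)+\frac12\sum_{a\notin A}e_a(\theta)\Bigr\}.
\end{equation}
\end{thm}

\begin{rmk}
The Laplace method keeps only the term $A=\cA$ and predicts $\E\operatorname{rk}_\cA$. By \eqref{rankformula}, this is correct if and only if, for almost every source,
\[
\sum_{a\notin A}e_a\ge2(\operatorname{rk}_\cA-\operatorname{rk}_A)\qquad\text{for every }A\subset\cA.
\]
A large total energy is not sufficient. For example, in a homogeneous solid the P and S times at three receivers in one vertical well have rank $3$, because they do not depend on the azimuth of the source. Any arrival recorded off the axis of the well raises the rank to $4$ for almost every source. If the six arrivals in the well have $e_a\ge8$, the minimum in \eqref{rankformula} is $\min\{4,3+e_{\rm off}/2\}$, where $e_{\rm off}$ is the sum of the $e_a$ off the axis.
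\end{rmk}

\subsection{Proof of the main results}

In the proof of Theorem \ref{main} and in Appendices A and B, constants depend only on $p$ and $K$ unless stated otherwise. Since $\Lambda>4$, they can be absorbed into powers of $\Lambda$.

We first replace the model by polynomials. By A2, $f_a(\theta)$ has a square integrable time derivative, and $g_a$ is Lipschitz and differentiable. Taking $s=\omega(\tau_a(\theta')-\tau_a(\theta))$ and letting $\theta'\to\theta$ shows that $H_a$ is within a factor $K$ of
\begin{equation}\label{Hcomp}
\nabla f_a^*\nabla f_a+\omega^2\cE_a\nabla\tau_a\nabla\tau_a^\top
\end{equation}
in the semidefinite order. By A1, the tensor Chebyshev series of $\tau_a$ and $f_a/b_a$ converge geometrically. Hence there are polynomials $\tilde\tau_a$ and $\tilde f_a$ of degree at most $k\le C\Lambda$ such that $\tau_a-\tilde\tau_a$ and $(f_a-\tilde f_a)/b_a$ have $C^1(\Theta)$ norm at most $e^{-4\Lambda}$. Let $\tilde\cE_a=\|\tilde f_a\|^2$, and let $\tilde H_a$ be \eqref{Hcomp} formed from $\tilde f_a$ and $\tilde\tau_a$. Define
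\[
\Phi_a=(b_a\omega\tilde\tau_a,\tilde f_a),\qquad
\Phi_A(\theta)=\bigl(\theta,(\Phi_a(\theta))_{a\in A}\bigr),\qquad
J_A=\det(\nabla\Phi_A^*\nabla\Phi_A)^{1/2}.
\]
Then $1\le J_A\le e^{C\Lambda}$, and $\Phi_A$ is $e^{C\Lambda}$-Lipschitz on $\Theta$.

Since $\omega^2\sum_a b_a^2\le e^{3\Lambda}$, the approximation errors have a bounded sum over all arrivals. Write $g_A$ for $g$ with the components outside $A$ set to zero. From A2, \eqref{Hcomp} and $\cE_a\le K^2b_a^2$ we obtain, for every $A$,
\begin{gather}
|\cE_A-\tilde\cE_A|\le C,\qquad
\bigl|L_A-\tfrac12\log\det(\Id+\tilde H_A)\bigr|\le C,\label{F1}\\
L_A\le\log J_A+C,\qquad
\|g_A(\theta)-g_A(\theta')\|^2\le C\bigl(1+\|\Phi_A(\theta)-\Phi_A(\theta')\|^2\bigr).\label{F2}
\end{gather}
In particular $F\le C\Lambda$. Conversely, if $0<\varepsilon\le1$ and $\cE_a(\theta)\ge\varepsilon b_a^2$ for all $a\in A$, then
\begin{equation}\label{F3}
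\log J_A(\theta)\le L_A(\theta)+C\log(2/\varepsilon).
\end{equation}
If in addition $\omega|\tilde\tau_a(\theta)-\tilde\tau_a(\theta')|\le w$ for all $a\in A$, where $w\ge1$, then
\begin{equation}\label{F4}
\|\Phi_A(\theta)-\Phi_A(\theta')\|^2\le C\varepsilon^{-1}w^2\bigl(1+\|g(\theta)-g(\theta')\|^2\bigr).
\end{equation}
Here we used $s^2\le4w^2\min\{s^2,1\}$ for $|s|\le2w$.

The first lemma replaces the complement of a random set of arrivals by a set with few possible values. This is what makes \eqref{mainbound} independent of the number of receivers.

\begin{lem}\label{compress}
Let $\zeta$ be a random vector in $\R^q$ whose first $p$ components are $\theta\sim\pi$. Let $U=\{a:R_a(\zeta)>0\}$, where the $R_a$ are polynomials of degree at most $C_1\Lambda$, and suppose that $\E\,\cE_U(\theta)\le C_1\Lambda$. Then there are a constant $C_2=C_2(p,q,K,C_1)$ and a set $A=A(\zeta)\subset\cA$ with the following properties.
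\begin{enumerate}
\item[(i)] $A$ takes at most $\Lambda^{C_2}$ values.
\item[(ii)] Almost surely, $\sum_{a\notin A}b_a^2\le\Lambda^{C_2}$ and $\sum_{a\notin A\cup U}b_a^2\le2$.
\item[(iii)] With probability at least $1-\Lambda^{-2}$, the set $A'=\{a\in A\setminus U:\cE_a(\theta)\ge\Lambda^{-C_2}b_a^2\}$ satisfies $J_A\le2^{p/2}J_{A'}$ and
\[
\|\Phi_A(\theta_1)-\Phi_A(\theta_2)\|^2\le2\|\Phi_{A'}(\theta_1)-\Phi_{A'}(\theta_2)\|^2\quad\text{for all }\theta_1,\theta_2.
\]
\end{enumerate}
\end{lem}

The second lemma relates volumes to Jacobians without any nondegeneracy assumption.

\begin{lem}\label{volume}
For $A\subset\cA$, let $\cB_A(\theta,R)=\{\theta'\in\Theta:\|\Phi_A(\theta')-\Phi_A(\theta)\|\le R\}$.
\begin{enumerate}
\item[(i)] For all $\theta$ and $R$, $\int_{\cB_A(\theta,R)}J_A(\theta')\,d\theta'\le\Lambda^CR^p$.
\item[(ii)] For all $\theta$, $|\cB_A(\theta,1)|\ge e^{-C\Lambda}$. For each $\gamma\in(0,1)$, we have $|\cB_A(\theta,1)|\ge\Lambda^{-C}\gamma^p/J_A(\theta)$ outside a set of prior probability at most $\gamma$.
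\end{enumerate}
\end{lem}

These lemmas are proved in Appendices A and B.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the upper bound.} For each $\theta$, let $A_0$ be the first minimizer, in a fixed ordering of the subsets, of
\[
\tfrac12\log\det(\Id+\tilde H_A)+\tfrac12\tilde\cE_{A^c}.
\]
Put $\Sigma=(\Id+\tilde H_{A_0})^{-1}$ and $U=\{a:\tr(\Sigma\tilde H_a)>\tilde\cE_a\}$. Concavity of $\log\det$ gives
\begin{align*}
\log\det(\Id+\tilde H_{U^c})+\tilde\cE_U
&\le\log\det(\Id+\tilde H_{A_0})-\tr(\Sigma\tilde H_{A_0})+\sum_a\min\{\tr(\Sigma\tilde H_a),\tilde\cE_a\}\\
&\le\log\det(\Id+\tilde H_{A_0})+\tilde\cE_{A_0^c}.
\end{align*}
By \eqref{F1}, $L_{U^c}+\frac12\cE_U\le F+C\le C\Lambda$. Thus Lemma \ref{compress} applies with $\zeta=(\theta,\Sigma)$ and gives a set $A=A(\theta)$ with $m\le\Lambda^C$ values. By part (ii), $\cE_{A^c}\le\cE_U+2K^2$. On the event in part (iii), inequality \eqref{F3} gives
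\[
\log J_A\le L_{A'}+C\log\Lambda\le L_{U^c}+C\log\Lambda.
\]
Off that event we use $\log J_A\le C\Lambda$. Therefore
\begin{equation}\label{up1}
\E\bigl[\log J_A+\tfrac12\cE_{A^c}\bigr]\le\hat I+C\log\Lambda.
\end{equation}

Let $Q$ be the law of $g_B(\theta')+W$, where $B$ is uniform among the $m$ values of $A$ and $\theta'$ is independent and uniform on $\Theta$. Fix $\theta$ and keep only the part of this mixture with $B=A(\theta)$ and $\theta'\in\cB_B(\theta,1)$. It has mass $|\cB_B(\theta,1)|/(2^pm)$. On it, \eqref{F2} gives $\|g(\theta)-g_B(\theta')\|^2\le\cE_{B^c}(\theta)+C$. By convexity of relative entropy,
\[
\KL(P_\theta\|Q)\le\log(2^pm)-\log|\cB_A(\theta,1)|+\tfrac12\cE_{A^c}(\theta)+C.
\]
Apply Lemma \ref{volume}(ii) with $\gamma=1/(m\Lambda)$ to each value of $A$. The exceptional sets have total probability at most $1/\Lambda$, so
\[
\E\bigl[-\log|\cB_A(\theta,1)|\bigr]\le\E\log J_A+C\log\Lambda.
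\]
The upper bound now follows from \eqref{golden} and \eqref{up1}. In particular, $I:=I[g]\le C\Lambda$.

\emph{Step 2: a second posterior sample.} Given $Y$, draw $\theta'$ from the posterior independently of $\theta$. Write $g=g(\theta)$, $g'=g(\theta')$ and $W'=Y-g'$. The law of $(\theta,\theta',Y)$ is symmetric in $\theta$ and $\theta'$. Hence $\theta'\sim\pi$, and $W'$ is white noise independent of $\theta'$. Conditional independence and the chain rule give
\begin{equation}\label{chain}
I=\cI(\theta';Y)=\cI(\theta';\theta,Y)=\cI(\theta';\theta)+\cI(\theta';W\mid\theta).
\end{equation}
Since $W$ is independent of $\theta$, the last term equals $\cI(\theta,\theta';W)$. By \eqref{DV},
\begin{equation}\label{test}
\cI(\theta';W\mid\theta)\ge\E\bigl[\langle W,h\rangle-\tfrac12\|h\|^2\bigr]
\end{equation}
whenever $h=h(\theta,\theta')$ is a combination of the $g_a(\theta)$ and $g_a(\theta')$ with bounded measurable coefficients. The pairings are well defined and integrable, because the Gaussian fields $\langle W,g_a(\cdot)\rangle$ have continuous versions on $\Theta$.

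By symmetry, $\E\langle W,g'-g\rangle=\E\langle W',g-g'\rangle$. The two sides add up to $\E\|g'-g\|^2$. Taking $h=(g'-g)/2$ in \eqref{test} therefore yields
\begin{equation}\label{close}
\E\|g'-g\|^2\le8I\le C\Lambda.
\end{equation}
For $w\ge2$, consider the arrivals on whose times the two samples disagree,
\[
U=\bigl\{a:\omega^2(\tilde\tau_a(\theta)-\tilde\tau_a(\theta'))^2>w^2\bigr\}.
\]
For $a\in U$ we have $\omega|\tau_a(\theta)-\tau_a(\theta')|\ge w-1\ge1$. By A2, $\cE_U(\theta)\le K\|g'-g\|^2$. So Lemma \ref{compress} applies with $\zeta=(\theta,\theta')$, and its constant $C_2$ does not depend on $w$. We take $w=2+\Lambda^{KC_2}$. From now on $A$ denotes the resulting set and $m$ the number of its values.

\emph{Step 3: the arrivals outside $A$.} Take $h=g_{A^c}(\theta')$ and put $\alpha=\frac12\E\|h\|^2=\frac12\E\,\cE_{A^c}(\theta')$. Since $W=W'+g'-g$,
\[
\langle W,h\rangle=\langle W',h\rangle+\|h\|^2-\langle g,h\rangle.
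\]
Split $A^c$ into its parts inside and outside $U$. Then A2 and Lemma \ref{compress}(ii) give
\[
|\langle g,h\rangle|\le K\Lambda^{C_2}(w-1)^{-1/K}+2K^2\le C.
\]
For each fixed set $B$ and each $\lambda>0$, the variable $\exp(-\lambda\langle W',g_B(\theta')\rangle-\frac12\lambda^2\cE_B(\theta'))$ has mean one. Sum over the $m$ values of $A^c$ and apply Jensen's inequality. This gives $-\lambda\E\langle W',h\rangle-\lambda^2\alpha\le\log m$, and hence $\E\langle W',h\rangle\ge-2\sqrt{\alpha\log m}$. By \eqref{test},
\begin{equation}\label{low1}
\cI(\theta';W\mid\theta)\ge\alpha-2\sqrt{\alpha\log m}-C.
\end{equation}

\emph{Step 4: the arrivals in $A$.} By \eqref{close}, with probability at least $1-C\Lambda^{-2}$ we have both $\|g'-g\|^2\le\Lambda^3$ and the event of Lemma \ref{compress}(iii). In that case \eqref{F4}, applied to $A'$, shows that $\theta'\in\cB_A(\theta,R)$ with $R=\Lambda^C$. Define
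\[
T(\theta,\theta')=1+\sum_BJ_B(\theta')\,\mathbf 1\{\theta'\in\cB_B(\theta,R)\},
\]
where $B$ runs over the values of $A$. Under $\pi\otimes\pi$, Lemma \ref{volume}(i) bounds the mean of $T$ by $\Lambda^C$. Under the joint law of $(\theta,\theta')$, we always have $\log T\ge0$, and on the event above $\log T\ge\log J_A(\theta')$. Using \eqref{DV}, the bound $\log J_A\le C\Lambda$, and \eqref{F2}, we obtain
\begin{equation}\label{low2}
\cI(\theta';\theta)\ge\E L_A(\theta')-C\log\Lambda.
\end{equation}

Let $\beta=\E L_A(\theta')+\alpha$. Then $\beta\ge\alpha$, and $\beta\ge\E F(\theta')=\hat I$ because $F$ is a minimum over all sets. By \eqref{chain}, \eqref{low1} and \eqref{low2},
\[
I\ge\beta-2\sqrt{\beta\log m}-C\log\Lambda\ge\bigl(\sqrt\beta-\sqrt{\log m}\bigr)^2-C'\log\Lambda.
\]
Thus $\hat I^{1/2}\le I^{1/2}+C\sqrt{\log\Lambda}$, which implies the lower bound.

\emph{Step 5: sharpness.} Take one arrival, with $\theta$ uniform on $[-1,1]$, $\tau=\theta$ and $f=\sqrt{2\log\omega}\,\varphi$, where $\varphi\in C_c^\infty$ has unit norm. Assumptions A1--A3 hold with $b^2=2\log\omega$ and a fixed $K$, and $\hat I=\log\omega$ for large $\omega$. Choose a grid of $O(\omega\sqrt{\log\omega})$ points such that each $\theta$ has a grid point $\bar\theta$ with $\|g(\theta)-g(\bar\theta)\|\le1$. Let $Q$ give weight $1/2$ to pure noise and weight $1/2$ to the uniform mixture of the $P_{\bar\theta}$. Then
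\[
\log\frac{dP_\theta}{dQ}(Y)\le\log\omega+\min\{\langle W,g(\theta)\rangle,0\}+|\langle W,g(\theta)-g(\bar\theta)\rangle|+C\log\Lambda.
\]
By \eqref{golden}, $I\le\log\omega-\sqrt{(\log\omega)/\pi}+C\log\Lambda$.
\end{proof}

To pass to complete seismograms, we use a perturbation inequality.

\begin{lem}\label{perturb}
For any two models with finite mean energy,
\[
\bigl|\sqrt{I[G_1]}-\sqrt{I[G_2]}\bigr|\le\bigl(\tfrac12\E\|G_1-G_2\|^2\bigr)^{1/2}.
\]
\end{lem}
\begin{proof}
Let $0<\lambda<1$. Observe $Y_1=G_2/\sqrt\lambda+W_1$ and $Y_2=(G_1-G_2)/\sqrt{1-\lambda}+W_2$ with independent noises. Then $\sqrt\lambda\,Y_1+\sqrt{1-\lambda}\,Y_2$ is an observation of $G_1$ in standard white noise. Therefore
\[
I[G_1]\le\cI(\theta;Y_1)+\cI(\theta;Y_2)\le\frac{I[G_2]}\lambda+\frac{\E\|G_1-G_2\|^2}{2(1-\lambda)}.
\]
The last step uses \eqref{golden} and the concavity of $s\mapsto I[\sqrt s\,G_2]$, which is proved in \cite{GSV} and passes to Hilbert spaces through finite-dimensional projections. Optimize over $\lambda$, and then exchange $G_1$ and $G_2$.
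\end{proof}

\begin{proof}[Proof of Theorem \ref{rank}]
Fix $\eta>0$. Choose finitely many disjoint closed cubes in the given open set, and pulses $\bar\varphi_a(\theta)\in C_c^\infty$ that are constant in $\theta$ on each cube and zero off the cubes, such that $\sum_a(\E\|\varphi_a-\bar\varphi_a\|^2)^{1/2}\le\eta$. We may take the cubes so small that, on each of them, different arrival times at the same receiver have disjoint ranges. Let $\bar G$ be the seismograms built from the pulses $\sqrt{\log\omega}\,\bar\varphi_a$. By \eqref{ray} and Lemma \ref{perturb},
\[
\bigl|\sqrt{I[G]}-\sqrt{I[\bar G]}\bigr|\le(\eta+o(1))\sqrt{\log\omega}.
\]

By \eqref{side}, conditioning on the cube, or on the complement of the cubes, changes $I[\bar G]$ by a bounded amount. Within one cube and for large $\omega$, different arrivals at a receiver occupy disjoint time windows. Thus $\bar G$ has the same inner products there as the arrival model. After zero pulses are discarded and the cube is rescaled, this model satisfies A1--A3 with $b_a^2=\log\omega$ and with $K$ independent of $\omega$. Its Fisher matrices are $\omega^2\log\omega\,\|\partial_t\bar\varphi_a\|^2\nabla\tau_a\nabla\tau_a^\top$, so $L_A/\log\omega\to\operatorname{rk}_A$ pointwise.

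Theorem \ref{main} and bounded convergence now prove \eqref{rankformula} for $\bar G$, with $e_a$ replaced by $\|\bar\varphi_a\|^2$. The discarded pulses do not affect the minimum, since they can be left outside $A$ at no cost. The right-hand side of \eqref{rankformula} is continuous in $(e_a)$ for the $L^1(\pi)$ norm, so we may let $\eta\to0$.
\end{proof}

\subsection{Evaluation of the criterion}

The quantities $H_a$ and $\cE_a$ are time-windowed integrals of the waveform and of the sensitivities already computed in \cite{LMT}. The function $A\mapsto L_A+\frac12\cE_{A^c}$ is submodular, since $\log\det(X+H)-\log\det X$ decreases as the positive definite matrix $X$ increases. Its minimum can therefore be found with a number of $p\times p$ determinants that is polynomial in $|\cA|$ \cite{Schrijver}. One integration over the prior then gives $\hat I$.

If a receiver is given a weight that multiplies its inverse noise variance, its $H_a$ and $\cE_a$ are multiplied by that weight. Hence $F$ is a minimum of concave functions of the weights, and maximizing $\hat I$ under a linear budget is a concave program.

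\section{Application to a Homogeneous Solid}

\subsection{Model problem}

Consider the outgoing solution of \eqref{pde} in a homogeneous isotropic solid filling $\R^3$, with wave speeds $c_P>c_S$. As in \cite{LMT}, the time function is Gaussian:
\[
S(t)=\frac{\kappa\omega}{\sqrt{2\pi}}\,e^{-\kappa^2\omega^2(t-t_s)^2/2}.
\]
There are $p=11$ unknowns, $\theta=(z,\kappa,M)$ with $z=(x_s,t_s)$. The prior is uniform on a fixed closed box on which $\kappa>0$ and $M\ne0$. The receivers lie in a compact set $X$ that contains no possible source position. The recording interval is bounded and contains all possible arrival times in its interior. In this section and in Appendix C, constants may depend on these data.

Put $\ell=|x-x_s|$ and $\nu=(x-x_s)/\ell$. Define $\tau_j=t_s+\ell/c_j$ for $j=P,S$, and
\[
V_P=\frac{(\nu\cdot M\nu)\nu}{4\pi\varrho c_P^3\ell},\qquad
V_S=\frac{M\nu-(\nu\cdot M\nu)\nu}{4\pi\varrho c_S^3\ell},\qquad
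\psi_\kappa(t)=\frac d{dt}\frac{\kappa e^{-\kappa^2t^2/2}}{\sqrt{2\pi}}.
\]
Up to an overall sign, the Stokes solution \cite[Eq.~(4.29)]{AR} is
\begin{equation}\label{stokes}
u=\sum_{j=P,S}\bigl(V_j\,S'(t-\ell/c_j)+V_j^{(1)}S(t-\ell/c_j)\bigr)+V^{(2)}\int_{\ell/c_P}^{\ell/c_S}s\,S(t-s)\,ds,
\end{equation}
where the coefficients are linear in $M$ and smooth for $x\ne x_s$. The terms containing $S'$ give two arrivals at receiver $r$, with pulses
\[
f_{r,j}=b_rV_j\psi_\kappa,\qquad b_r=\omega^{3/2}/\sigma_r.
\]
Let $\hat I$ be formed from these arrivals. Let $I=I[G]$ and $I_L$ be formed from the complete solution \eqref{stokes}.

\begin{thm}\label{elastic}
For $\omega\ge100$ and every finite array in $X$ with $\sum_rb_r^2\le\omega^2$,
\[
|I-\hat I|\le C\sqrt{\log\omega\,\log\log\omega}.
\]
\end{thm}

\begin{proof}
We verify the assumptions with one $K$ for all sites in $X$. Assumption A1 holds because $\ell$ and $\kappa$ are bounded away from zero. For fixed $x_s$ and $x$, the linear map $M\mapsto V_j$ has norm bounded below. Hence $\PP(|V_j|^2\le\varepsilon)\le C\sqrt\varepsilon$, which gives A3.

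The Fourier transform of $\psi_\kappa$ is $i\xi e^{-\xi^2/(2\kappa^2)}$. For real vectors $V$ and $V'$, we use Plancherel's theorem and keep only the imaginary part:
\begin{align*}
2\pi\|T_s(V'\psi_{\kappa'})-V\psi_\kappa\|^2
&=\int\xi^2\bigl|V'e^{-\xi^2/(2\kappa'^2)}-Ve^{-\xi^2/(2\kappa^2)}e^{i\xi s}\bigr|^2d\xi\\
&\ge|V|^2\int\xi^2e^{-\xi^2/\kappa^2}\sin^2(\xi s)\,d\xi\ \ge\ c|V|^2\min\{s^2,1\}.
\end{align*}
Also $\|T_s\psi_\kappa-\psi_\kappa\|^2\le C\min\{s^2,1\}$. The two-sided comparison in A2 follows from these bounds and the triangle inequality. The decay in A2 holds because the pulses have Gaussian tails. Thus Theorem \ref{main} applies, with $\Lambda\le C\log\omega$.

The remaining terms of \eqref{stokes} have total energy at most $C\omega^{-2}\sum_rb_r^2\le C$ in units of the noise. The gap $\tau_S-\tau_P$ is bounded below. We can therefore split $\Theta$ into a bounded number of cells such that, on each cell, every record can be cut into a P window and an S window with a fixed margin. The parts of the pulses outside their windows have total energy at most $C\omega^2e^{-c\omega^2}$. By Lemma \ref{perturb}, discarding all these terms changes $\sqrt I$ and $\sqrt{I[g]}$ by $O(1)$. The two truncated models have the same inner products on each cell, so by \eqref{side} their information gains differ by $O(1)$. Hence $|I-I[g]|\le C\sqrt{\log\omega}$.
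\end{proof}

\subsection{Comparison with the Laplace method}

From now on, $X$ is a closed rectangle in a horizontal plane above the source region. We use many receivers with a fixed signal-to-noise ratio each:
\[
b_r=1,\qquad N=\lfloor n\log\omega\rfloor,\qquad\omega\to\infty,
\]
where $n>0$ is fixed. Let $\mu_N$ be the empirical distribution of the $N$ sites, and let $e(\theta,x)=(|V_P|^2+|V_S|^2)\|\psi_\kappa\|^2$ be the energy received at $x$. For a probability measure $\mu$ on $X$, define
\[
\Psi_n(\mu)=\E\min\Bigl\{4,\frac n2\int e(\theta,x)\,d\mu(x)\Bigr\},\qquad
n_c(\mu)=\frac8{\min_\theta\int e(\theta,x)\,d\mu(x)}.
\]

\begin{thm}\label{threshold}
Suppose that $\mu_N$ converges weakly to a measure $\mu$ that has a density on $X$. Then $I/\log\omega\to\Psi_n(\mu)$ and $I_L/\log\omega\to4$. Moreover:
\begin{enumerate}
\item[(i)] if $n<n_c(\mu)$, then $I_L-I\ge c\log\omega$ for some $c>0$ and all large $\omega$;
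\item[(ii)] if $n>n_c(\mu)$, then $I_L-I\to0$.
\end{enumerate}
\end{thm}

For $R\ge1$, call $\theta'$ \emph{near} $\theta$ if $|z'-z|_\infty\le R/\omega$, and \emph{far} otherwise. On the near set we use the coordinates
\[
\xi=\bigl(\omega(z'-z),\,\kappa'-\kappa,\,M'-M\bigr).
\]
They range over a box that contains $0$ and has side lengths bounded above and below. For every array, \eqref{stokes} shows that each $\xi$-derivative of $N^{-1/2}G$ is uniformly bounded. It also shows that, after each record is cut between its two arrivals, $N^{-1/2}G$ and $N^{-1/2}g$ differ by $O(1/\omega)$ in $C^1$ on this box. Let $\mathsf H(\theta)=N^{-1}\nabla_\xi G^*\nabla_\xi G$ at $\xi=0$. Then \eqref{laplace} reads
\begin{equation}\label{ILexp}
I_L=4\log\omega+\frac{11}2\log\frac N{2\pi e}+\log|\Theta|+\frac12\E\log\det\mathsf H.
\end{equation}
The following lemma is proved in Appendix C.

\begin{lem}\label{spread}
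Under the hypothesis of Theorem \ref{threshold}, the following hold for large $\omega$, uniformly in $\theta$.
\begin{enumerate}
\item[(i)] For each $\eta>0$ there is $\varepsilon>0$ such that, for every unit vector $v\in\R^4$, all but at most $\eta N$ receivers satisfy $|v\cdot\nabla_z\tau_j|\ge\varepsilon$ for $j=P,S$.
\item[(ii)] For each $R$ there is $c_R>0$ such that $\|G(\theta')-G(\theta)\|^2\ge c_RN|\xi|^2$ for near $\theta'$.
\item[(iii)] For each $\eta>0$ there is $R$ such that $|\langle G(\theta),G(\theta')\rangle|\le\eta\log\omega$ for far $\theta'$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{threshold}]
Hadamard's inequality gives $L_\cA\le4\log\omega+C\log N$. Taking $A=\cA$ and $A=\emptyset$ in the definition of $F$ and using Theorem \ref{elastic}, we get, uniformly over all arrays,
\begin{equation}\label{allarrays}
I/\log\omega\le\Psi_n(\mu_N)+o(1).
\end{equation}
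For the converse, fix $\eta>0$ and let $A$ be any set of arrivals. Suppose that $A$ contains more than $2\eta N$ arrivals of energy at least $\eta$. By Lemma \ref{spread}(i), $\sum_{a\in A}\cE_a(v\cdot\nabla_z\tau_a)^2\ge\eta\varepsilon^2$ for every unit vector $v$. Then \eqref{Hcomp} gives $L_A\ge4\log\omega-C_\eta$. In the opposite case, $\cE_{A^c}\ge\cE_\cA-C\eta N$. Thus
\[
F\ge\min\bigl\{4\log\omega-C_\eta,\ \tfrac12\cE_\cA-C\eta N\bigr\},
\]
and Theorem \ref{elastic} gives $I/\log\omega\to\Psi_n(\mu)$.

By Lemma \ref{spread}(ii), $c\,\Id\preceq\mathsf H\preceq C\,\Id$, so \eqref{ILexp} gives $I_L/\log\omega\to4$. Since $e$ is continuous and the prior has full support, $\Psi_n(\mu)<4$ exactly when $n<n_c(\mu)$. This proves (i).

For (ii), choose $\eta>0$ such that $\frac12\|G(\theta)\|^2\ge(4+3\eta)\log\omega$ for all $\theta$ and large $\omega$, and take $R$ from Lemma \ref{spread}(iii). With $G=G(\theta)$ and $G'=G(\theta')$, we have
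\[
I=-\E\log Z,\qquad Z=\frac1{|\Theta|}\int_\Theta\exp\bigl(\langle W,G'-G\rangle-\tfrac12\|G'-G\|^2\bigr)d\theta'.
\]
Split the integral as $Z=Z_{\rm near}+Z_{\rm far}$.

Let $\Xi$ be the $C^2$ norm of the Gaussian field $\xi\mapsto N^{-1/2}\langle W,G'-G\rangle$ on the near box. The derivative bounds and Sobolev embedding show that $\Xi$ has Gaussian tails, uniformly in $\theta$ and $\omega$. In the variable $v=\sqrt N\xi$, the exponent in $Z_{\rm near}$ is
\[
\chi\cdot v-\tfrac12v^\top\mathsf Hv+O\bigl(N^{-1/2}(\Xi|v|^2+|v|^3)\bigr),
\]
where $\chi\sim\mathcal N(0,\mathsf H)$ given $\theta$. On the whole near set, the exponent lies between $-\Xi|v|-C|v|^2$ and $\Xi|v|-c|v|^2$. The domain of $v$ contains a unit cube with a vertex at $0$, and it exhausts $\R^{11}$ for every interior $\theta$. Hence $\mathcal J=|\Theta|\,\omega^4N^{11/2}Z_{\rm near}$ satisfies
\[
-C(1+\Xi)\le\log\mathcal J\le C(1+\Xi^2),
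\]
and
\[
\log\mathcal J-\tfrac{11}2\log(2\pi)+\tfrac12\log\det\mathsf H-\tfrac12\chi^\top\mathsf H^{-1}\chi\to0
\]
in probability. The first display and $|\chi|\le\Xi$ give uniform integrability, so the convergence also holds in mean. Since $\E\chi^\top\mathsf H^{-1}\chi=11$, we conclude that $-\E\log Z_{\rm near}=I_L+o(1)$.

Finally, $Z_0=|\Theta|^{-1}\int_\Theta\exp(\langle W,G'\rangle-\frac12\|G'\|^2)\,d\theta'$ has mean one. By Lemma \ref{spread}(iii) and the choice of $\eta$,
\[
Z_{\rm far}\le\omega^{-4-2\eta}Z_0e^{-\langle W,G\rangle},\qquad
\frac{Z_{\rm far}}{Z_{\rm near}}\le C\omega^{-\eta}Z_0\,e^{C\Xi}\,e^{-\langle W,G\rangle}.
\]
For $0<t\le1/3$, use $\log(1+x)\le x^t/t$, H\"older's inequality with three factors, and $\|G\|^2\le C\log\omega$. This gives
\[
0\le\E\log(1+Z_{\rm far}/Z_{\rm near})\le Ct^{-1}\omega^{-t\eta+Ct^2}.
\]
The right-hand side tends to zero for a small fixed $t$, which proves (ii).
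\end{proof}

\subsection{Optimal experimental setups}

Let $I^*$ be the supremum of $I$ over all placements of the $N$ receivers in $X$.

\begin{thm}\label{design}
\leavevmode
\begin{enumerate}
\item[(i)] We have $I^*/\log\omega\to\max_\mu\Psi_n(\mu)$. The limit equals $4$ if and only if
\[
n\ge n^*=\frac8{\max_\mu\min_\theta\int e(\theta,x)\,d\mu(x)}.
\]
\item[(ii)] Suppose that $\E\,e(\theta,x)$ has a unique maximizer $x^*\in X$ and that $n\le8/\max e$. Then any sequence of arrays with $I/I^*\to1$ satisfies $\mu_N\to\delta_{x^*}$. Arrays that maximize $I_L$ satisfy $\limsup I/I^*<1$.
\end{enumerate}
\end{thm}

\begin{proof}
The functional $\Psi_n$ is weakly continuous on the compact set of probability measures on $X$, and measures with a density are dense in that set. The limit in (i) therefore follows from \eqref{allarrays} and Theorem \ref{threshold}. For every $\mu$, we have $\Psi_n(\mu)=4$ exactly when $n\ge n_c(\mu)$. This gives the value of $n^*$.

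In (ii), $\Psi_n(\mu)=\frac n2\int\E\,e(\theta,x)\,d\mu(x)$, whose only maximizer is $\delta_{x^*}$. The first claim follows from \eqref{allarrays}.

Suppose that maximizers of $I_L$ had $I/I^*\to1$ along a subsequence, so that $\mu_N\to\delta_{x^*}$ along it. The $4\times4$ block of $\mathsf H$ belonging to $z$ is
\[
\|\partial_t\psi_\kappa\|^2\int\sum_{j=P,S}|V_j|^2\,\nabla_z\tau_j\nabla_z\tau_j^\top\,d\mu_N+O(1/\omega).
\]
It would converge, uniformly in $\theta$, to a matrix of rank at most two. As $\mathsf H$ is bounded, this forces $\E\log\det\mathsf H\to-\infty$. For arrays that become uniformly distributed on $X$, the same quantity is bounded below by Lemma \ref{spread}(ii). By \eqref{ILexp}, those arrays would have larger $I_L$, a contradiction.
\end{proof}

\begin{rmk}
Thus $n^*\log\omega$ is the optimal number of receivers in the following sense. With a fixed fraction fewer, every placement loses a fixed fraction of the information. With any constant multiple more, the extra gain is $o(\log\omega)$. The placement problem is the linear program of maximizing $\E\,y(\theta)$ over $\mu$ and $y$, subject to $y\le4$ and $y(\theta)\le\frac n2\int e(\theta,x)\,d\mu(x)$.

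The uniqueness hypothesis in (ii) holds, for example, for a small prior box around an explosive source whose epicenter is interior to $X$. In that case $\E\,e(\theta,x)$ is $C^2$-close to a multiple of $\ell^{-2}$, which has a unique nondegenerate maximum.
\end{rmk}

\section{Conclusion}

The expected information gain of a seismic array is governed by a minimum over sets of arrivals, of which the Laplace approximation is essentially one term. The formula holds uniformly in the array and the noise level, and it uses the same sensitivities as the Laplace method. In a homogeneous solid it yields the critical number of receivers and their asymptotically optimal placement.

The results have two limitations. The constants are not explicit and the large parameter is a logarithm, so $\hat I$ does not separate designs whose gains differ by a bounded amount. For the arrays of Theorem \ref{threshold}(ii), the Laplace criterion does separate them. Also, for heterogeneous media, including the layered medium of \cite{LMT}, the ray expansion \eqref{ray} is a hypothesis that we have not derived from the wave equation.

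\section*{Appendix A.}

Here we prove Lemma \ref{compress}. Constants may also depend on $q$ and $C_1$.

Let $D\le\Lambda^C$ be the number of monomials of degree at most $k$ in $\theta$. Let $Q_a$ be the $D\times D$ Gram matrix of the coefficients of $\Phi_a$, and put $Q_B=\sum_{a\in B}Q_a$. Both inequalities in (iii) follow from $Q_A\preceq2Q_{A'}$.

We use the following observation. Let $B$ be a fixed set and $V$ a random set with $\PP(a\in V)\le\delta'$ for every $a\in B$. With $Q_B^+$ the pseudoinverse, we have $\E\tr(Q_B^+Q_{B\cap V})\le\delta'D$. By Markov's inequality,
\begin{equation}\label{leverage}
Q_{B\cap V}\preceq\tfrac14Q_B\quad\text{except with probability at most }4D\delta'.
\end{equation}

\emph{Arrivals that are often in $U$ have small weight.} Put $\delta=1/(12D\Lambda^2)$ and $\beta(B)=\sum_{a\in B}b_a^2$. Let $\cA_0=\{a:\PP(a\in U)\le\delta\}$ and $\cA_1=\cA\setminus\cA_0$. With $\varepsilon_0=(\delta/(2K))^K$, Assumption A3 gives
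\[
\E\bigl[\cE_a(\theta)\mathbf 1\{a\in U\}\bigr]\ge\varepsilon_0b_a^2\,\delta/2\qquad(a\in\cA_1).
\]
Summing and using $\E\,\cE_U\le C_1\Lambda$, we get $\beta(\cA_1)\le\Lambda^C$.

\emph{Packing.} Among the possible values of $U\cap\cA_1$, choose a maximal family $U_1,\dots,U_m$ whose pairwise symmetric differences have weight $\beta$ greater than $\delta$. If $m\ge2$, draw $t=\lceil2\delta^{-1}\beta(\cA_1)\log m\rceil$ arrivals independently from $\cA_1$, with probabilities proportional to $b_a^2$. The sample misses a given symmetric difference with probability at most $m^{-2}$. So some sample distinguishes all $m$ sets.

Now $t$ polynomials of degree at most $k'$ in $q$ variables realize at most $(C_qk't)^q$ sign patterns \cite{Warren,PR}. Therefore $m\le(\Lambda^C\log m)^q$, and so $m\le\Lambda^{C'}$.

\emph{Construction of $A$.} Let $\iota$ be the first index for which $\beta\bigl((U\cap\cA_1)\triangle U_\iota\bigr)\le\delta$. It exists by maximality. For each value $j$ of positive probability, put
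\[
B_j=\{a\in\cA_1\setminus U_j:\PP(a\in U\mid\iota=j)\le\delta\},
\]
and put $B_j=\emptyset$ otherwise. Define $A=\cA_0\cup B_\iota$. This gives (i). The first bound in (ii) holds because $A^c\subset\cA_1$.

An arrival outside $A\cup U$ lies in $U_\iota\setminus U$ or in $\cA_1\setminus(U_\iota\cup B_\iota)$. The first set has weight at most $\delta$. The second has weight at most $1$, because
\[
\sum_{a\in\cA_1\setminus U_j}b_a^2\,\PP(a\in U\mid\iota=j)\le\delta.
\]
This proves the second bound in (ii).

For (iii), apply \eqref{leverage} with $V=U$, once to $\cA_0$ and once to $B_j$ conditionally on $\iota=j$. We find that $Q_{A\cap U}\preceq\frac14Q_A$ except with probability at most $8D\delta$. Next let
\[
V=\{a:\cE_a(\theta)<\varepsilon b_a^2\},\qquad\varepsilon=(\delta/(Km))^K\ge\Lambda^{-C}.
\]
By A3, $\PP(a\in V)\le\delta/m$. Applying \eqref{leverage} to each value of $A$ gives $Q_{A\cap V}\preceq\frac14Q_A$ except with probability at most $4D\delta$. Thus $Q_{A\setminus(U\cup V)}\succeq\frac12Q_A$ with probability at least $1-12D\delta=1-\Lambda^{-2}$. For large $C_2$, the set $A'$ contains $A\setminus(U\cup V)$. \qed

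\section*{Appendix B.}

Here we prove Lemma \ref{volume}. The range of $\Phi=\Phi_A$ lies in a space of dimension $s\le p+(k+1)^p\le\Lambda^C$. Choose orthonormal coordinates there, the first $p$ of which are $\theta$. For a set $\alpha$ of $p$ coordinates, let $\Phi^\alpha$ be the corresponding map into $\R^p$, and let $\Delta_\alpha=\det\nabla\Phi^\alpha$. There are at most $s^p$ such minors. Each has degree at most $pk$, and one of them is identically $1$. By the Cauchy--Binet formula,
\[
\max_\alpha|\Delta_\alpha|\le J_A\le\sum_\alpha|\Delta_\alpha|.
\]

By B\'ezout's theorem, a point has at most $k^p$ preimages under $\Phi^\alpha$ at which $\Delta_\alpha\ne0$. The area formula gives $\int_{\cB_A(\theta,R)}|\Delta_\alpha|\le k^p(2R)^p$. Summing over $\alpha$ proves (i).

The first bound in (ii) follows from the Lipschitz bound on $\Phi$. For the second, consider the level sets $\{\Delta_\alpha=\pm2^j\}$ of the nonconstant minors, for integers $0\le j\le C\Lambda$. We take $C$ so large that the top level exceeds $\sup_\Theta J_A$. Wongkew's theorem \cite{Wongkew} implies that, for a nonzero polynomial of degree at most $k'$ and $\rho\le1/k'$, the points of $\Theta$ within distance $\rho$ of its zero set have volume at most $C_pk'\rho$. So we can choose $\rho=\gamma\Lambda^{-C}$ such that, with probability at least $1-\gamma$, the ball of radius $\rho$ about $\theta$ lies in $\Theta$ and meets none of these level sets.

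Fix such a $\theta$, and choose $\alpha$ to maximize $|\Delta_\alpha(\theta)|$. This maximum is at least $1$. On the ball we then have
\[
|\Delta_\alpha|\ge\tfrac12|\Delta_\alpha(\theta)|,\qquad|\Delta_{\alpha'}|\le2|\Delta_\alpha(\theta)|\quad\text{for all }\alpha'.
\]
By Cramer's rule, the entries of $\nabla\Phi(\nabla\Phi^\alpha)^{-1}$ are at most $4$ in modulus, so its norm is at most $4s$. The same bound holds for $(\nabla\Phi^\alpha)^{-1}$, which forms its first $p$ rows.

For $|v|\le\rho/(8s)$, solve $\dot\vartheta=(\nabla\Phi^\alpha(\vartheta))^{-1}v$ with $\vartheta(0)=\theta$. Up to time $1$, both $\vartheta$ and $\Phi(\vartheta)$ move by at most $\rho/2$, and $\Phi^\alpha(\vartheta(1))=\Phi^\alpha(\theta)+v$. Thus $\Phi^\alpha$ maps the part of $\cB_A(\theta,1)$ inside the ball onto a set containing a ball of radius $\rho/(8s)$. The area formula gives
\[
c\,(\rho/(8s))^p\le2|\Delta_\alpha(\theta)|\,|\cB_A(\theta,1)|\le2J_A(\theta)\,|\cB_A(\theta,1)|,
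\]
which proves (ii). \qed

\section*{Appendix C.}

Here we prove Lemma \ref{spread}. Consider the following functions of the site $x$, for $j=P,S$, for $z,z'$ in the prior box, and for unit vectors $v$:
\[
\frac{\tau_j(z,x)-\tau_j(z',x)}{|z-z'|}\quad(z\ne z'),\qquad v\cdot\nabla_z\tau_j(z,x),\qquad\tau_P(z,x)-\tau_S(z',x).
\]
They form a compact subset $\mathcal F$ of $C(X)$, and each is real analytic on the plane containing $X$.

None of them vanishes identically on that plane. If a function of the first type did, letting $|x|\to\infty$ in every direction would show that the epicenters and origin times agree, and then the depths would agree too. A function of the second type is a nonzero affine function of $\nu$, and $\nu$ fills an open subset of the sphere. A function of the third type is unbounded. Hence every $h\in\mathcal F$ has a $\mu$-null zero set.

It follows that for each $\eta>0$ there is $\varepsilon>0$ such that
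\begin{equation}\label{few}
\sup_{h\in\mathcal F}\mu_N\{|h|<\varepsilon\}\le\eta\quad\text{for large }\omega.
\end{equation}
Indeed, if this failed, compactness and weak convergence would produce $h\in\mathcal F$ with $\mu\{|h|\le\varepsilon\}\ge\eta$ for every $\varepsilon>0$. Part (i) follows from \eqref{few}.

For (iii), let $\theta'$ be far from $\theta$. By \eqref{few}, at all but $4\eta N$ receivers the pulses of $\theta$ and $\theta'$ of the same phase are at least $\varepsilon R/\omega$ apart, and those of different phases are at least $\varepsilon$ apart. By \eqref{stokes} and the decay of the pulses,
\[
|\langle G(\theta),G(\theta')\rangle|\le CN\bigl(\eta+(\varepsilon R)^{-1/K}+o(1)\bigr).
\]
Choosing $\eta$ small and then $R$ large proves (iii).

For (ii), the quadratic form $M\mapsto\int(\nu\cdot M\nu)^2d\mu$ is positive definite on symmetric matrices. By compactness and weak convergence, $\sum_r|V_P|^2\ge cN|M|^2$ for large $\omega$, for all symmetric $M$ and all source positions. The Fourier transform shows that the distance from $\psi_\kappa$ to the line spanned by $\psi_{\kappa'}$ is at least $c|\kappa-\kappa'|$. With the triangle inequality, this gives
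\[
\|V'\psi_{\kappa'}-V\psi_\kappa\|^2\ge c\bigl(|V'-V|^2+|V|^2|\kappa'-\kappa|^2\bigr).
\]
Since $|M|$ is bounded below on $\Theta$, it follows that
\[
\sum_a\|f_a(\theta')-f_a(\theta)\|^2\ge cN\bigl(|M'-M|^2+|\kappa'-\kappa|^2\bigr)-CN|z'-z|^2.
\]
The P energies are bounded above and their average is bounded below, so a fixed fraction of them exceed a positive constant. Applying \eqref{few} with $\eta$ equal to half that fraction gives, for near $\theta'$,
\[
\sum_a\cE_a(\theta)\min\{\omega^2|\tau_a(\theta')-\tau_a(\theta)|^2,1\}\ge c_RN\omega^2|z'-z|^2.
\]
By A2, the last two bounds imply $\|g(\theta')-g(\theta)\|^2\ge c_RN|\xi|^2$ for large $\omega$. The same holds for $G$ with a smaller constant, since $N^{-1/2}G$ and $N^{-1/2}g$ differ by $O(1/\omega)$ in $C^1$ on the near box. \qed

\end{document}
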